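# Speed Limits of IMU-Only Estimation for Planar Serial Manipulators: Sharp Small-Noise Exponents 0, 1/5 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

The best worst-case accuracy of IMU-only angle estimation is determined for a fixed-base serial manipulator in a vertical plane. Each link carries one bias-free IMU with white noise, mounted away from its proximal joint. The motion is unknown, apart from a bound $v$ on the sensor speeds and a finite bound, sufficiently large in terms of $v$, on angular acceleration and jerk. In the small-noise limit and for large $v$, the minimax mean-square error is of order $1$ for one link, $v^{1/5}$ for two links, and $v$ for three or more. In the last case it is asymptotic to the gyroscope noise density times $v/g$, whatever the link geometry. The lower bounds hold at every noise level until the error saturates, so with two or more links no estimator is accurate uniformly in speed. They come from explicit motions in which the Coriolis term hides a tilt error from the accelerometers. The linear rate is attained by a modular filter. Its error is exponentially ultimately bounded in mean square from any initial estimate, without excitation or acceleration assumptions, and the bound depends on the chain only through its reach.

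## 1 Introduction

Replacing joint encoders by link-mounted inertial measurement units (IMUs) requires gravity to be separated from the acceleration of the chain. With exact signals this is a matter of rigid-body kinematics. With noisy signals, gyroscope noise is multiplied by the link velocity before it reaches the angle estimate. The question addressed here is how much of the resulting error is unavoidable.

Yaqubi, Hejrati and Mattila [1] develop a modular invariant Kalman filter with a Coriolis noise term that increases with the twist. They apply it to a planar three-link boom, using a virtual encoder built from adjacent accelerometers. Their mean-square bound assumes uniform observability and a small initial error, and it contains a product of Adjoint norms along the chain. They leave open which geometries and motions provide the required observability.

Kok et al. [2] prove that, with noise-free signals, relative orientation is observable when the specific force at the joint and its derivative are linearly independent. Simulations in [3] show errors decreasing as the joint acceleration increases. An observer for a pendulum is given in [4], and an invariant filter for articulated systems in [5]. The modular observer of [6] is locally input-to-state stable, given bounded angular rates, angular accelerations and reconstruction errors.

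These works give sufficient conditions or analyse particular estimators. To the author's knowledge, no lower bound is known for the growth with speed of the error of an arbitrary estimator on a chain. The answer is not evident from a noise model, because a fast chain also produces large accelerometer signals, and these are tied together by exact joint constraints.

Four contributions are made, for planar chains with bias-free IMUs mounted away from the proximal joints.

- **(C1)** For three or more links, the small-noise minimax error grows linearly with speed, and its asymptotic constant is found.
- **(C2)** For two links, it grows as the fifth root of the speed.
- **(C3)** For one link, it does not grow.
- **(C4)** For any number of links, bounded speed alone gives a global mean-square bound for a modular filter, with no product along the chain.

The lower bounds allow a sufficiently large, speed-dependent bound on angular acceleration and jerk. The upper bounds in (C2) and (C3) require that bound to be finite, but do not depend on its value.

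Several ingredients are borrowed. The rectification of two correlated oscillations is known in inertial navigation as sculling [7]. Averaging accelerometer data in a gyroscope-stabilised frame is used by Laidig and Seel [8]. The two-point method [9], the van Trees inequality [10] and one-step estimation with sample splitting [11] are standard.

Section 2 states the problem, and Section 3 reduces lower bounds to the design of periodic motions. Section 4 constructs those motions. Section 5 gives the filter, and Section 6 treats short chains and assembles the main theorem. Section 7 contains an elementary example and discusses the scope.

## 2 Problem Statement and Notation

### 2.1 System Description

The vertical plane is identified with $\mathbb C$. The imaginary unit is $\mathrm j$, the positive real axis points upwards, and $g>0$ is the gravitational acceleration. Link $i\in\{1,\dots,n\}$ has absolute angle $\theta_i$, attitude $z_i=e^{\mathrm j\theta_i}$ and length $l_i>0$. Its proximal joint $P_i$ and its IMU position $S_i$ satisfy

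$$
P_1=0,\qquad P_{i+1}=P_i+l_iz_i,\qquad S_i=P_i+r_iz_i .
$$

The reach is $L=\max_i\big(|r_i|+\sum_{m<i}l_m\big)$.

**Assumption 1 (Geometry).** The lengths $l_i$ and the offsets $r_i\in\mathbb C$ are known, and every $r_i$ is nonzero.

This is the geometry of Example 2 in [1]. With $F_i=\ddot P_i+g$ the specific force at joint $i$, the ideal accelerometer output is

$$
a_i=\bar z_i(\ddot S_i+g)=\bar z_iF_i+r_i(\mathrm j\ddot\theta_i-\dot\theta_i^2). \tag{1}
$$

### 2.2 Stochastic Observation Model

The gyroscopes and accelerometers deliver

$$
d\Gamma_i=\dot\theta_i\,dt+\sigma\sqrt{N_\omega}\,dW_i,\qquad
dY_i=a_i\,dt+\sigma\sqrt{N_a}\,dW_i^a . \tag{2}
$$

The $W_i$ and the real and imaginary parts of the $W_i^a$ are independent standard Brownian motions. The constants $N_\omega,N_a>0$ are fixed, and $\sigma>0$ scales both noises. The remaining three channels of a six-axis IMU contain only noise.

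The output distance between two motions $\theta^+$ and $\theta^-$ on an interval $J$ is defined by

$$
D_J^2=\sum_i\int_J\left(\frac{|\dot\theta_i^+-\dot\theta_i^-|^2}{N_\omega}+\frac{|a_i^+-a_i^-|^2}{N_a}\right)dt .
$$

The Kullback–Leibler divergence between their observation laws on $J$ is $D_J^2/(2\sigma^2)$.

### 2.3 Minimax Error

Let $\mathcal M(v,B)$ be the set of smooth motions on $(-\infty,0]$ with

$$
|\dot S_i|\le v,\qquad |\ddot\theta_i|\le B,\qquad |\theta_i^{(3)}|\le B\qquad\text{for all }i .
$$

The value $B=\infty$ is allowed. The minimax error is

$$
\mathcal R_n(v,B,\sigma)=\max_i\ \inf_{\hat z}\ \sup_{\theta\in\mathcal M(v,B)}\mathbb E\,|\hat z-z_i(0)|^2 ,
$$

where $\hat z$ ranges over all complex-valued estimators that use the entire past of all IMUs.

Unless stated otherwise, $c$, $C$ and implied constants depend only on the geometry, $g$, $N_\omega$ and $N_a$. The mean of a periodic function is written $\langle\cdot\rangle$.

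## 3 Geometric Error Dynamics

### 3.1 Exact Output Difference

Consider two motions that agree on links $1,\dots,i-1$. Write $\theta_i^\pm=\psi\pm\phi$ and $p=r_ie^{\mathrm j\psi}$. Subtraction in (1) gives the exact identity

$$
a_i^+-a_i^-=2\mathrm j\,e^{-\mathrm j\psi}\big(\ddot\phi\,p+2\dot\phi\,\dot p-F_i\sin\phi\big). \tag{3}
$$

The gyroscope outputs differ by $2\dot\phi$, and the attitudes are at distance $2|\sin\phi|$. When $\dot p$ is large, a small $\dot\phi$ can make the Coriolis term $2\dot\phi\dot p$ comparable to gravity.

### 3.2 Lower Bound from a Periodic Motion

**Lemma 1.** Take a smooth motion whose attitudes have period $\tau$, and write $\psi=\theta_n$ and $p=r_ne^{\mathrm j\psi}$. Let $\kappa$ be a smooth real $\tau$-periodic function with mean $\lambda>0$. Suppose that

$$
|\dot S_i|\le v\quad(i<n),\qquad |\dot P_n|+|r_n|\big(|\dot\psi|+|\kappa|\big)\le v . \tag{4}
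$$

Define

$$
\Delta=\dot\kappa p+2\kappa\dot p-F_n,\qquad
\mathcal I=\left\langle\frac{\kappa^2}{N_\omega}+\frac{(|\Delta|+|r_n|\kappa^2)^2}{N_a}\right\rangle,\qquad
\Lambda=\frac{2\lambda}{\mathcal I}\,e^{-4\tau\|\kappa\|_\infty}.
$$

Then there is a finite $B_0$ such that, for all $B\in[B_0,\infty]$,

$$
\mathcal R_n(v,B,\sigma)\ge\min\left\{\frac12,\frac{\sigma^2\Lambda}{32}\right\}\quad(\sigma>0),
\qquad
\liminf_{\sigma\to0}\frac{\mathcal R_n(v,B,\sigma)}{\sigma^2}\ge\Lambda .
$$

*Proof.* **Step 1: A decaying perturbation.** Put $\chi(t)=\exp\int_0^t\kappa$. On $[-(m+1)\tau,-m\tau]$ it satisfies $\chi\le e^{-m\lambda\tau+\tau\|\kappa\|_\infty}$. Summing over $m\ge0$, and using $1-e^{-x}\ge xe^{-x}$, gives

$$
\int_{-\infty}^0\chi^2f\,dt\le e^{4\tau\|\kappa\|_\infty}\frac{\langle f\rangle}{2\lambda} \tag{5}
$$

for every nonnegative $\tau$-periodic $f$.

**Step 2: Two motions.** For $0<\epsilon\le1$, let $\phi=2\arctan(\epsilon\chi)$. Then

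$$
\dot\phi=\kappa\sin\phi,\qquad \ddot\phi=(\dot\kappa+\kappa^2\cos\phi)\sin\phi,\qquad 0<\sin\phi\le2\epsilon\chi .
$$

Replace $\theta_n$ by $\psi\pm\phi$. By (4), both motions lie in $\mathcal M(v,B_0)$ for some $B_0$ independent of $\epsilon$. Only the last IMU distinguishes them, and (3) gives

$$
|a_n^+-a_n^-|=2\sin\phi\,\big|\Delta+\kappa^2p\cos\phi\big| .
$$

By (5), $D^2_{(-\infty,0]}\le16\epsilon^2/\Lambda$. At time zero the attitudes are at distance $4\epsilon/(1+\epsilon^2)\ge2\epsilon$.

Choose $\epsilon=\min\{1,\sigma\sqrt\Lambda/4\}$. Pinsker's inequality bounds the total variation distance of the two observation laws by $1/2$. The two squared errors of any estimate sum to at least $2\epsilon^2$. Integrating against the minimum of the two laws shows that one of the two risks is at least $\epsilon^2/2$.

**Step 3: The constant.** Now use the family $\theta_n=\psi+\epsilon\chi$ with $|\epsilon|\le\epsilon_0$. It is admissible for small $\epsilon_0$, after enlarging $B_0$. Its Fisher information is $\sigma^{-2}\mathcal J(\epsilon)$, where $\mathcal J$ is continuous by dominated convergence. By (3), at $\epsilon=0$,

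$$
|\partial_\epsilon a_n|=\chi\,|\Delta+\kappa^2p|,\qquad \partial_\epsilon\dot\theta_n=\chi\kappa .
$$

Hence $\mathcal J(0)\le1/\Lambda$ by (5).

An estimate $\hat z$ gives the estimate $\operatorname{Im}(\hat ze^{-\mathrm j\psi(0)})$ of $\sin\epsilon$, with no larger error. The van Trees inequality [10], with the squared-cosine prior on $[-\epsilon_0,\epsilon_0]$, bounds its maximum risk below by

$$
\frac{\cos^2\epsilon_0}{\sigma^{-2}\max_{|\epsilon|\le\epsilon_0}\mathcal J(\epsilon)+\pi^2/\epsilon_0^2}.
$$

Divide by $\sigma^2$, let $\sigma\to0$, and then let $\epsilon_0\to0$. ∎

## 4 Worst-Case Motions

### 4.1 Three or More Links

Two upstream links can move the last joint in any direction. This allows the residual $\Delta$ to be cancelled exactly.

**Proposition 1.** If $n\ge3$, Lemma 1 applies with $\Lambda\ge(1-o(1))N_\omega v/g$ as $v\to\infty$.

*Proof.* Fix a small $\delta>0$. Choose a smoothed triangular wave $u$ with

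$$
u(s+\tfrac12)=-u(s),\qquad |u'|\le1,\qquad \langle u'^2\rangle\ge1-\delta .
$$

With $\rho=|r_n|$ and $\tau=\rho\delta/(v-1)$, set

$$
p=x+\mathrm jy=-\mathrm j\rho\,e^{\mathrm j\delta u(t/\tau)},\qquad
\kappa=\frac gv+\frac{g\,\dot x}{\langle\dot x^2\rangle}.
$$

Then $|\dot p|\le v-1$ and $\langle\dot x^2\rangle=(1-O(\delta))(v-1)^2$. A shift by half a period changes the sign of $\dot x$ and preserves $\dot y$. Thus $\langle\dot x\dot y\rangle=0$ and $\langle\kappa\dot p\rangle=g$.

The right-hand side of

$$
\ddot P_n=\frac{d}{dt}(\kappa p)+(\kappa\dot p-g) \tag{6}
$$

therefore has mean zero, so (6) has a periodic solution with any prescribed mean position. Since $\kappa=O(1/v)$, $\kappa\dot p=O(1)$ and $\tau=O(1/v)$, this solution has speed $O(1/v)$ and amplitude $O(1/v^2)$.

Hold the absolute angles of links $3,\dots,n-1$ fixed. Near $(\theta_1,\theta_2)=(0,\pi/2)$, the map from these two angles to $P_n$ is a diffeomorphism. For large $v$ it realises the solution of (6), with upstream speeds $O(1/v)$. Thus (4) holds.

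Equation (6) states that $\Delta=0$. Also $\lambda=g/v$, $\tau\|\kappa\|_\infty\to0$, and

$$
\mathcal I=\big(2+O(\delta)+o(1)\big)\frac{g^2}{N_\omega v^2}.
$$

Letting $\delta$ tend to zero sufficiently slowly with $v$ completes the proof. ∎

### 4.2 Two Links

The second joint is confined to a circle, so only one component of its acceleration can be chosen freely. The motion below cancels the other component of $\Delta$ during a long rising stroke. It exposes the tilt error only during a short return stroke.

**Proposition 2.** If $n=2$ and $v$ is large, Lemma 1 applies with $\Lambda\ge c\,v^{1/5}$.

*Proof.* **Step 1: The profile.** For small $A>0$, define

$$
\Phi(X)=\frac12+\frac1{A^2+X^2},\qquad
w(X)=X\Phi'(X)+2\Phi(X)=1+\frac{2A^2}{(A^2+X^2)^2}.
$$

Let $X(s)$ rise from $-1$ to $1$ according to $X'=1/w(X)$, and put $U(s)=\Phi(X(s))$. On this stroke,

$$
XU'+2UX'=1 . \tag{7}
$$

Its duration is $\int_{-1}^1w\,dX\asymp A^{-1}$, and $\int U\,ds=\int_{-1}^1\Phi w\,dX\asymp A^{-3}$. Moreover,

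$$
|X'|\le1,\qquad 0<U\le2A^{-2},\qquad
|U'|=\frac{2|X|}{(A^2+X^2)^2+2A^2}\le CA^{-3/2}.
$$

At both ends, $X,X',U,U'$ are bounded independently of $A$. Add a return stroke of duration one that makes $X$ and $U$ smooth and periodic, and on which these four quantities stay bounded independently of $A$. It occupies a fraction $O(A)$ of the period.

**Step 2: The second link.** Put $V=A^{-5/2}$, $\delta=A^3$ and $\rho=|r_2|$. Set

$$
x=\delta X(Vt/\delta),\qquad y=\sqrt{\rho^2-x^2},\qquad p=x+\mathrm jy,\qquad
\kappa=\frac gV\,U(Vt/\delta).
$$

Step 1 gives

$$
\tau\asymp\delta A^{3/2},\qquad \lambda\asymp\sqrt A,\qquad |\kappa|\le C\sqrt A,\qquad |\dot\kappa|\le C/\tau .
$$

**Step 3: The first link.** Define the periodic function $h$ by $\dot h=\rho(\kappa-\lambda)$ and $h(0)=0$, and take

$$
P_2=\sqrt{l_1^2-h^2}+\mathrm jh .
$$

Then $|h|\le C\tau\sqrt A$, $|\dot h|\le C\sqrt A$ and $|\ddot h|\le C/\tau$. Consequently

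$$
\operatorname{Re}\ddot P_2=O\big(\dot h^2+|h\ddot h|\big)=O(\sqrt A).
$$

**Step 4: The residual.** Its two components are

$$
\operatorname{Re}\Delta=g\,(XU'+2UX'-1)+O(\sqrt A),
$$

$$
\operatorname{Im}\Delta=\dot\kappa\,(y-\rho)+2\kappa\dot y=O\big(\delta^2/\tau+\sqrt A\,\delta V\big)=O(A).
$$

By (7), $\Delta=O(\sqrt A)$ on the rising stroke, while $\Delta=O(1)$ on the return stroke. Hence $\mathcal I=O(A)$ and

$$
\Lambda\ge cA^{-1/2}=cV^{1/5}.
$$

The left-hand sides in (4) are at most $CV$. Choosing $A$ so that $CV=v$ proves the claim. ∎

## 5 Modular Filter and Boundedness Analysis

### 5.1 Per-Link Filter

Fix a nonnegative kernel $k_0\in C_c^\infty(0,H_0)$ with unit integral. For a time scale $T$, put $k(s)=k_0(s/T)/T$ and $H=H_0T$. Write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$.

On $[0,H)$ the estimates $\hat z_i$ take arbitrary values on the unit circle. At all times,

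$$
\hat P_1=0,\qquad \hat P_{i+1}=\hat P_i+l_i\hat z_i,\qquad \hat S_i=\hat P_i+r_i\hat z_i .
$$

For $t\ge H$, link $i$ computes

$$
\begin{aligned}
M_i(t)&=\int k(t-s)\,e^{\mathrm j(\Gamma_i(s)-\Gamma_i(t))}\,dY_i(s),\\
\hat G_i(t)&=g+(k''*\hat S_i)(t),\\
\hat z_i(t)&=\operatorname{sgn}\hat G_i(t)\;\overline{\operatorname{sgn}M_i(t)} .
\end{aligned} \tag{8}
$$

The noise part of $M_i$ is a Wiener integral conditionally on $\Gamma_i$. The recursion is explicit because $k$ vanishes near zero. Each link uses only its own IMU and the position $\hat P_i$ supplied by its predecessor.

### 5.2 Global Exponential Ultimate Boundedness

**Theorem 1.** Consider any smooth motion with $|\dot S_i|\le v$, observed through (2). Suppose that

$$
T\ge v/g,\qquad \beta:=\frac{L\|k_0''\|_1}{gT^2}\le\frac13 .
$$

Then the filter (8) satisfies, for every $i$, $\sigma>0$ and $t\ge0$,

$$
\mathbb E|\hat z_i(t)-z_i(t)|^2\le 8\cdot4^{-\lfloor t/H\rfloor}+C\sigma^2\left(N_\omega T+\frac{N_a}{g^2T}\right). \tag{9}
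$$

With $K_0(s)=\int_s^\infty k_0$, it also gives

$$
\limsup_{\sigma\to0}\frac{\mathcal R_n(v,\infty,\sigma)}{\sigma^2}
\le\frac{N_\omega T\big(\|K_0\|_2^2+\|k_0\|_2^2+C\beta\big)+2N_a\|k_0\|_2^2/(g^2T)}{(1-2\beta)^2}. \tag{10}
$$

Here $C$ depends only on $k_0$.

*Proof.* **Step 1: Removing the acceleration.** Fix $i$ and $t\ge H$, and omit the index $i$. Put

$$
Q(s)=\int_s^\infty k(u)\big(\ddot S(t-u)+g\big)du,\qquad G=Q(0)=g+(k''*S)(t).
$$

With $K(s)=K_0(s/T)$, two integrations by parts give

$$
Q(s)=gK(s)+k(s)\dot S(t-s)+k'(s)S(t-s)+\int_s^\infty k''(u)S(t-u)\,du .
$$

Since $|S|\le L$, the last two terms have total modulus at most $2\beta g$. Since $T\ge v/g$, it follows that $|Q|\le Cg$. Also $Q$ vanishes for $s\ge H$. A further integration by parts bounds the cross term:

$$
\left|2g\int K(s)k(s)\operatorname{Re}\dot S(t-s)\,ds\right|\le CgL/T .
$$

Therefore

$$
\|Q\|_2^2\le g^2T\big(\|K_0\|_2^2+\|k_0\|_2^2+C\beta\big),\qquad \|Q\|_1\le CgT. \tag{11}
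$$

**Step 2: The noise.** Let $Z(s)=\exp\big(\mathrm j\sigma\sqrt{N_\omega}\,[W(t-s)-W(t)]\big)$. As a function of $s$, this is a Brownian motion on the unit circle, with Itô drift $-\frac12\sigma^2N_\omega Z$. Equations (1), (2) and (8) and integration by parts give

$$
z(t)M(t)=G+\xi,\qquad \xi=\int_0^HQ\,dZ+\nu .
$$

Given $W$, the accelerometer contribution $\nu$ is centred Gaussian, with $\mathbb E|\nu|^2=2\sigma^2N_a\|k\|_2^2$. The Itô isometry yields

$$
\big(\mathbb E|\xi|^2\big)^{1/2}\le\sigma\big(N_\omega\|Q\|_2^2+2N_a\|k\|_2^2\big)^{1/2}+\tfrac12\sigma^2N_\omega\|Q\|_1 . \tag{12}
$$

The integrands are bounded. Hence, for fixed $T$, $\mathbb E|\xi|^4=O(\sigma^4)$ as $\sigma\to0$, uniformly in the motion.

**Step 3: Contraction.** Both $|G|$ and $|\hat G|$ are at least $g(1-\beta)$. The elementary inequality

$$
|\operatorname{sgn}a-\operatorname{sgn}b|\le\frac{2|a-b|}{|a|+|b|}
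$$

gives, almost surely and with $\zeta=|\xi|/|G|$,

$$
|\hat z-z|\le\min\{2\zeta,\ \zeta+\zeta^2\}+\frac{|\hat G-G|}{g(1-\beta)} .
$$

Let $E_*$ be the supremum over $i$ and $t$ of the root mean square of the first term. Let $E_m$ be the supremum of the root-mean-square attitude error over all links and all $t\ge mH$. By Minkowski's inequality, $\hat G-G$ has root mean square at most $\beta gE_{m-1}$ when $t\ge mH$. Thus

$$
E_0\le2,\qquad E_m\le E_*+\frac\beta{1-\beta}E_{m-1},
$$

and so

$$
E_m\le2^{1-m}+\frac{1-\beta}{1-2\beta}E_* .
$$

If $\sigma^2N_\omega T\le1$, the bound $2\zeta$ and (11)–(12) give (9). Otherwise (9) follows from $|\hat z-z|\le2$. For (10), start the filter arbitrarily far in the past and use the bound $\zeta+\zeta^2$. ∎

**Remark 1.** Choose $T$ as the largest of $v/g$, $(3L\|k_0''\|_1/g)^{1/2}$ and $\sqrt{N_a/N_\omega}/g$. The residual term in (9) is then at most

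$$
\frac{C\sigma^2N_\omega}{g}\Big(v+\sqrt{gL}+\sqrt{N_a/N_\omega}\Big). \tag{13}
$$

At fixed reach and speed, it is independent of the number of links.

## 6 Observability of Short Chains and Sharp Exponents

For one or two links, (13) can be improved. In Sections 6.1–6.2 and Appendix A, units are chosen so that $g=l_1=1$. For two smooth motions on the time interval in question, write $\phi_i=(\theta_i^+-\theta_i^-)/2$.

### 6.1 The First Link

**Proposition 3.** For any two smooth motions, with no bound on speed,

$$
|\sin\phi_1(t)|\le C\,D_{[t-1,t]} .
$$

*Proof.* Use (3) with $F_1=1$, $\phi=\phi_1$, $p=x+\mathrm jy$ and $\rho=|r_1|$. It reads

$$
\ddot\phi\,p+2\dot\phi\,\dot p=\sin\phi+e,\qquad |e|=\tfrac12|a_1^+-a_1^-| .
$$

Taking the real part gives $\ddot\phi x+2\dot\phi\dot x=\sin\phi+O(|e|)$. Multiplying by $\bar p$ first, and using $\operatorname{Re}(\dot p\bar p)=0$, gives $\rho^2\ddot\phi=x\sin\phi+O(|e|)$. Hence

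$$
2\frac d{dt}(\dot\phi x)=\Big(1+\frac{x^2}{\rho^2}\Big)\sin\phi+O(|e|).
$$

Integrate against a fixed smooth probability density supported in $(t-1,t)$. After integration by parts, the left-hand side is $O(D_{[t-1,t]})$. The weight on $\sin\phi$ has mass between $1$ and $2$. Finally, $\sin\phi$ varies on this interval by at most $\int|\dot\phi|=O(D_{[t-1,t]})$. ∎

### 6.2 The Second Link

**Lemma 2.** Let $n=2$ and $v\ge1$. For two smooth motions with sensor speeds at most $v$, the function $s=\sin(\phi_2-\phi_1)$ satisfies

$$
s(t)^2\le C\,v^{2/5}D^2_{[t-2,t]} .
$$

The proof is given in Appendix A.

**Proposition 4.** Under the same hypotheses, with $T=v^{1/5}$,

$$
\sin^2\phi_2(0)\le C\,v^{1/5}D^2_{[-T-2,0]} .
$$

*Proof.* For $t\in[-T,0]$, the gyroscope terms give $s(0)^2\le2s(t)^2+CTD^2_{[-T,0]}$. Averaging over $t$ and applying Lemma 2 yields

$$
s(0)^2\le C\Big(\frac{v^{2/5}}T+T\Big)D^2_{[-T-2,0]} .
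$$

Now use $|\sin\phi_2|\le|s|+|\sin\phi_1|$ and Proposition 3. ∎

### 6.3 Minimax Rates

**Lemma 3.** Suppose that all pairs of smooth motions on $[-T,0]$ with sensor speeds at most $2v$ satisfy

$$
|z_i^+(0)-z_i^-(0)|^2\le\bar\Lambda\,D^2_{[-T,0]}\qquad\text{for all }i .
$$

Then $\limsup_{\sigma\to0}\sigma^{-2}\mathcal R_n(v,B,\sigma)\le2\bar\Lambda$ for every finite $B$.

The proof is given in Appendix B.

**Theorem 2 (Sharp Speed Exponents).** Fix a planar chain satisfying Assumption 1, observed through (2). Put

$$
\gamma_1=0,\qquad \gamma_2=\tfrac15,\qquad \gamma_n=1\quad(n\ge3).
$$

There are constants $c,C,v_0>0$, and a finite $B_0(v)$ for each $v\ge v_0$, with the following properties.

1. For every $B\in[B_0(v),\infty]$ and $\sigma>0$,
$$
\mathcal R_n(v,B,\sigma)\ge\min\{\tfrac12,\ c\,\sigma^2v^{\gamma_n}\}.
$$
2. For every finite $B$,
$$
\limsup_{\sigma\to0}\sigma^{-2}\mathcal R_n(v,B,\sigma)\le C\,v^{\gamma_n}.
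$$
3. If $n\ge3$, then $\mathcal R_n(v,\infty,\sigma)\le C\sigma^2v$ for every $\sigma>0$. Moreover, the lower and upper limits of $\sigma^{-2}\mathcal R_n(v,B,\sigma)$ as $\sigma\to0$ are both
$$
(1+o(1))\,\frac{N_\omega v}{g}\qquad(v\to\infty),
$$
uniformly in $B\in[B_0(v),\infty]$.

*Proof.* Statement 1 follows from Lemma 1. For $n=1$, use a stationary link and $\kappa\equiv1$. For $n\ge2$, use Propositions 1 and 2.

For $n\le2$, statement 2 follows from Propositions 3 and 4 and Lemma 3. For $n\ge3$, take $T=v/g$ in (9). This proves statement 2 and the first part of statement 3.

The lower asymptotic constant comes from Lemma 1 and Proposition 1. For the upper one, take $T=v/g$ in (10). Then $\beta\to0$ as $v\to\infty$, and the right-hand side is

$$
\big(\|K_0\|_2^2+\|k_0\|_2^2+o(1)\big)N_\omega v/g .
$$

Smooth normalised truncations of $k_0(s)=e^{-s}$ bring $\|K_0\|_2^2+\|k_0\|_2^2$ arbitrarily close to $1$. ∎

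**Remark 2.** The motions compared in Lemma 1 share all upstream angles. The lower bounds therefore also hold for the last joint angle, even if every other joint has a perfect encoder. They persist when unknown sensor biases, possibly zero, are added.

## 7 Results and discussion

### Example: A Three-Link Arm with a Rotating Last Link

Linear growth does not require large angular accelerations. Let $n=3$ and $\rho=|r_3|$, and take

$$
p=\rho e^{\mathrm j\Omega t},\qquad
\kappa=\frac g{\rho\Omega}\Big(\frac14-2\sin\Omega t\Big).
$$

Direct substitution shows that $\Delta=0$ when

$$
F_3=g\Big(1+\frac{\mathrm j}2e^{\mathrm j\Omega t}-3e^{2\mathrm j\Omega t}\Big).
$$

The first two links produce this force by moving the third joint around a closed curve of diameter $O(g/\Omega^2)$. All angular accelerations stay bounded as $\Omega\to\infty$. Lemma 1 applies with $v=\rho\Omega+O(1/\Omega)$ and

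$$
\Lambda=\Big(\frac8{33}+o(1)\Big)\frac{N_\omega v}{g}.
$$

Taking $\epsilon=1$ in Step 2 of its proof gives two motions whose last links point in opposite directions at time zero. Their squared output distance over the entire past is $O(1/\Omega)$.

The usual excitation tests do not detect this. The signal used by the virtual encoder of [1] satisfies $3g/2\le|F_3|\le9g/2$. Also $\operatorname{Im}(\bar F_3\dot F_3)\ge7g^2\Omega$, so the independence condition of [2] holds at the third joint at every instant. Noise-free observability at that joint thus does not imply accuracy uniform in speed.

### Scope

Theorem 2 covers every estimator driven only by the IMU signals (2). For two or more links, no redesign of the IMU-only filter in [1] can make its worst-case error small independently of speed. Theorem 1 shows that, in the planar bias-free setting, the observability hypothesis, the small initial error and the Adjoint product can all be dispensed with.

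These are worst-case statements. With the noise levels and reach of Example 2 in [1], both $\sqrt{N_a/N_\omega}$ and $\sqrt{gL}$ are about $10$ m/s. The speed term dominates (13) only above that value, so the lower bounds are not offered as an explanation of the start-up error reported there.

## 8 Conclusion

For planar fixed-base chains with one bias-free, offset IMU per link, and a sufficiently large finite bound on angular acceleration and jerk, the small-noise minimax error has speed exponent $0$, $1/5$ or $1$. The three cases correspond to a last joint that is fixed, confined to a curve, or free to move in the plane. In the third case a modular filter attains the asymptotic constant.

The upper bounds have not been extended to spatial chains or unknown biases. For one and two links, matching mean-square upper bounds at fixed noise and without a jerk bound also remain open.

## Appendix A: Proof of Lemma 2

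Suppose the lemma is false. After time translation, there is a sequence of pairs of motions, speed bounds $v\ge1$ and numbers $\eta>0$ such that

$$
s(1)\ne0,\qquad D^2_{[-1,1]}\le\eta\,s(1)^2,\qquad \eta\,v^{2/5}\to0 . \tag{A.1}
$$

The sequence index is suppressed. Replacing $v$ by $\max\{v,\eta^{-1/2}\}$ preserves (A.1), so assume $v\sqrt\eta\ge1$. Assumption 1 bounds all angular rates by $Cv$.

All functions below are considered on $[0,1]$. A sequence of functions is called *negligible*, and written $\mathcal E$, if its modulus is at most $e_1+e_2$, where

$$
e_1,e_2\ge0,\qquad \int e_1^2+\int e_2\le C\eta .
$$

Negligible functions tend to zero in $L^1$. Their sums and bounded multiples are negligible.

**Step 1: Reduced equations.** By (A.1), $\|\dot s\|_2\le C\sqrt\eta\,|s(1)|$. Thus eventually $|s|\ge|s(1)|/2$ throughout $[0,1]$. Proposition 3 gives $|\sin\phi_1|\le C\sqrt\eta\,|s(1)|$. After adding a multiple of $2\pi$ to $\theta_1^+$, it follows that $\cos\phi_1=1+O(\eta)$.

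Write $\theta_1^\pm=\alpha\pm\phi_1$ and $\theta_2^\pm=\psi\pm\phi_2$. The specific force at joint 2, expressed in the frame of link 1, is

$$
f^\pm=\bar z_1^\pm+\mathrm j\ddot\theta_1^\pm-(\dot\theta_1^\pm)^2
=\Big(1-\frac1{r_1}\Big)\bar z_1^\pm+\frac{a_1^\pm}{r_1}.
$$

The second expression shows that $\|f^+-f^-\|_2\le C\sqrt\eta\,|s(1)|$, with no factor of $v$. The first gives

$$
f:=\tfrac12(f^++f^-)=e^{-\mathrm j\alpha}\cos\phi_1+\mathrm j\ddot\alpha-\dot\alpha^2-\dot\phi_1^2 .
$$

Subtracting the two outputs (1) of accelerometer 2, as in (3), yields

$$
r_2e^{\mathrm j(\psi-\alpha)}\big(\ddot\phi_2+2\mathrm j\dot\psi\dot\phi_2\big)=sf+e,
\qquad \|e\|_2\le C\sqrt\eta\,|s(1)| . \tag{A.2}
$$

Set

$$
U=\frac{|r_2|\dot\phi_2}{s},\qquad \vartheta=\psi-\alpha+\arg r_2,\qquad x=\cos\vartheta,\qquad y=\sin\vartheta .
$$

Both $U$ and $\dot s/s$ have $L^2$ norm $O(\sqrt\eta)$. Hence $U$, $U^2$, $U\dot s/s$ and $\dot\phi_1^2$ are negligible. Dividing (A.2) by $s$ and taking real and imaginary parts gives

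$$
x\dot U+2U\dot x=N+\mathcal E,\qquad N:=\cos\alpha-\dot\alpha^2+2Uy\dot\alpha, \tag{A.3}
$$

$$
y\dot U+2U\dot y=\ddot\alpha-\sin\alpha-2Ux\dot\alpha+\mathcal E . \tag{A.4}
$$

**Step 2: A slowly varying corrected rate.** Define

$$
b(\vartheta)=x\operatorname{artanh}y,\qquad m(\vartheta)=y+xb,
$$

with $b=0$ where $x=0$. The function $b$ is continuous and bounded. The function $m$ is $C^1$, with $m'=2x-2yb$. Therefore

$$
\frac d{dt}(Um)=(y\dot U+2U\dot y)+b\,(x\dot U+2U\dot x).
$$

For $I=\dot\alpha-Um$, equations (A.3)–(A.4) give

$$
N=\cos\alpha-I^2+O\big(|UI|+U^2\big), \tag{A.5}
$$

$$
\dot I=\sin\alpha-b\,(\cos\alpha-I^2)+O(|UI|)+\mathcal E . \tag{A.6}
$$

In particular, $|\frac d{dt}\arctan I|$ is at most a constant plus a function that tends to zero in $L^1$. By the Arzelà–Ascoli theorem, $\arctan I$ converges uniformly along a subsequence to a continuous function.

**Step 3: An interval of nonzero radial force.** Along a further subsequence, there are a fixed interval $J$ of positive length, a fixed sign and a constant $c_1>0$ such that

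$$
\pm N\ge c_1-|\mathcal E|\qquad\text{on }J. \tag{A.7}
$$

To prove this, suppose first that the limit of $\arctan I$ exceeds $\arctan2$ in modulus somewhere. Then eventually $|I|\ge2$ on a fixed interval. There (A.5) gives $N\le1-I^2/2+CU^2\le-1+CU^2$, which is (A.7).

Otherwise $I$ converges uniformly to a bounded continuous function $I_\infty$. Since $\dot\alpha=I+Um$, a subsequence of $\alpha$, shifted by multiples of $2\pi$, converges uniformly to a function $\alpha_\infty$ with $\dot\alpha_\infty=I_\infty$. By (A.5), $N=\cos\alpha-I^2+\mathcal E$. Thus (A.7) holds unless

$$
\cos\alpha_\infty\equiv I_\infty^2 . \tag{A.8}
$$

Assume (A.8). Passing to the limit in the integrated form of (A.6) gives $\dot I_\infty=\sin\alpha_\infty$. Differentiating (A.8) then gives $I_\infty\sin\alpha_\infty=0$. Hence $\cos\alpha_\infty$ is constant, and so is $\alpha_\infty$. It follows that $I_\infty=0$, and then that $\cos\alpha_\infty=\sin\alpha_\infty=0$. This is impossible, so (A.7) holds.

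**Step 4: The cost of hiding that force.** Replace $U$ by $-U$ if necessary. By (A.3) and (A.7),

$$
x\dot U+2U\dot x\ge c_1-e_1-e_2\qquad\text{on }J,
$$

with $e_1,e_2$ as in the definition of negligibility. From here on, constants may depend on $J$ and $c_1$.

Since $|\dot x|\le Cv$, there is a threshold $u_0\asymp1/v$ with $u_0|\dot x|\le c_1/2$. Define the Lipschitz function

$$
h(U)=\begin{cases}U,&|U|\le u_0,\\ \operatorname{sgn}(U)\sqrt{u_0|U|},&|U|>u_0,\end{cases}
$$

with the convention $h'(\pm u_0)=1$. Then

$$
0<h'\le1,\qquad |h-2Uh'|\le u_0h',\qquad |h(U)|\le\sqrt{u_0|U|}.
$$

Almost everywhere on $J$,

$$
\begin{aligned}
\frac d{dt}\big(xh(U)\big)
&=h'(U)\,(x\dot U+2U\dot x)+\dot x\,\big(h(U)-2Uh'(U)\big)\\
&\ge h'(U)\Big(\frac{c_1}2-e_1-e_2\Big)\\
&\ge\frac{c_1}4h'(U)-\frac{e_1^2}{c_1}-e_2 .
\end{aligned} \tag{A.9}
$$

The last line uses $e_1-c_1/4\le e_1^2/c_1$.

Put $\mu=(v\sqrt\eta)^{-1/2}\le1$. Since $\int U^2\le C\eta$, the first and last thirds of $J$ each contain a time at which $|U|\le C\sqrt\eta$. At those times $|xh(U)|\le C\mu\sqrt\eta$. By Chebyshev's inequality, $|U|\le C\sqrt\eta$ also holds on at least half of the middle third, and there $h'(U)\ge c\mu$.

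Integrating (A.9) between the two times gives

$$
c\mu\le C\mu\sqrt\eta+C\eta .
$$

Since $\eta\to0$, eventually $\mu\le C\eta$. Equivalently, $\eta\,v^{2/5}\ge c>0$. This contradicts (A.1). ∎

## Appendix B: Proof of Lemma 3

Constants in this appendix may depend on $v$, $B$, $T$ and $\bar\Lambda$. All estimates are uniform over $\mathcal M(v,B)$. Let $\mathcal H(\theta)=(\dot\theta_i,a_i)_i$ be the noise-free output, regarded as an element of the real Hilbert space whose norm defines $D$.

**Step 1: Splitting the data.** Add and subtract an independent simulated copy of the noise. This gives two independent observations of $\mathcal H(\theta)$, each at noise level $\sqrt2\sigma$. The loss is convex, so the extra randomness can be averaged out at the end.

**Step 2: A preliminary motion.** Since $B$ is finite, the outputs are uniformly Lipschitz in time. Average the first observation over bins of width of order $\sigma^{2/3}$ on $[-2T,0]$. The bias has norm $O(\sigma^{2/3})$, and the noise is a Gaussian vector with $O(\sigma^{-2/3})$ coordinates of variance $2\sigma^2$. The result $\hat{\mathcal H}$ therefore satisfies

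$$
\mathbb E\|\hat{\mathcal H}-\mathcal H(\theta)\|^4=O(\sigma^{8/3}).
$$

Fix a countable subset of $\mathcal M(v,B)$ whose outputs on this interval are dense among all admissible outputs. Choose $\tilde\theta$ from it so that $\|\mathcal H(\tilde\theta)-\hat{\mathcal H}\|$ is within $\sigma$ of the infimum. By the triangle inequality, $d=D_{[-2T,0]}(\theta,\tilde\theta)$ satisfies

$$
\mathbb E\,d^4=O(\sigma^{8/3})=o(\sigma^2).
$$

For any fixed $d_0>0$, the event $d>d_0$ thus has probability $o(\sigma^2)$.

**Step 3: Linearisation.** Suppose that $d\le d_0$, with $d_0$ small. Apply the hypothesis at each terminal time in $[-T,0]$. After shifting the angles $\theta_i$ by multiples of $2\pi$, the difference $\delta=\theta-\tilde\theta$ is uniformly $O(d)$ on that interval. The gyroscope outputs give $\|\dot\delta\|_2=O(d)$.

By (1), $a_i$ equals $\mathrm jr_i\ddot\theta_i$ plus a smooth function of the attitudes, the rates and $\ddot\theta_1,\dots,\ddot\theta_{i-1}$. All these arguments are bounded, so induction on $i$ gives $\|\ddot\delta\|_2=O(d)$. Consequently $\|\dot\delta\|_\infty=O(d)$ as well.

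The output is affine in $\ddot\theta$. Taylor's formula on $[-T,0]$ therefore gives

$$
\|\mathcal H(\theta)-\mathcal H(\tilde\theta)-\mathcal L\delta\|=O(d^2), \tag{B.1}
$$

where $\mathcal L$ is the derivative of $\mathcal H$ at $\tilde\theta$.

**Step 4: One correction.** For any smooth $u$ on $[-T,0]$, the motion $\tilde\theta+\epsilon u$ has sensor speeds at most $2v$ when $\epsilon$ is small. Letting $\epsilon\to0$ in the hypothesis gives

$$
|u_i(0)|^2\le\bar\Lambda\,\|\mathcal Lu\|^2 .
$$

By the Riesz representation theorem, there is a vector $w_i$, depending only on $\tilde\theta$, such that $\|w_i\|^2\le\bar\Lambda$ and $u_i(0)=(w_i,\mathcal Lu)$ for all such $u$.

With $\mathcal Y$ the second observation, set

$$
\hat\theta_i=\tilde\theta_i(0)+\big(w_i,\ \mathcal Y-\mathcal H(\tilde\theta)\big),\qquad \hat z_i=e^{\mathrm j\hat\theta_i}.
$$

Condition on the first observation. When $d\le d_0$, (B.1) shows that the angle error is a centred Gaussian variable of variance at most $2\sigma^2\bar\Lambda$, plus a bias $O(d^2)$. When $d>d_0$, the attitude error is at most $2$. Therefore

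$$
\mathbb E|\hat z_i-z_i(0)|^2\le2\sigma^2\bar\Lambda+o(\sigma^2). \qquad ∎
$$
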